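# Drawing Without Grading: Sharp Rates for Best-of-N with Ungraded Responses in Bit String Generation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When Best-of-N is trained on one graded response per prompt, its sample complexity can grow linearly with the response length $T$. We determine how far this can be improved by drawing $m$ more responses per training prompt and grading none of them. Suppose there are $n$ prompts, and that the VC dimension of the next token class and the alignment dimension of its rewards are at most $d$. At fixed coverage and for $n\ge dT$, the worst-case risk is, up to logarithmic factors, $dT/n$ for $m=0$, $d\sqrt T/n$ for each fixed $m\ge1$, and $d/n$ once $m$ reaches a threshold of order $\log n$. For long responses we also determine the dependence on the coverage $\alpha$. The number of grades needed falls as $m^{-3}$ until $m=1/\alpha$, and then exponentially. The lower bound for $m=0$ holds for every learner, including one that also receives correct demonstrations.

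## 1 INTRODUCTION

Somerstep, Raman, Subedi and Sun (2025) use bit string generation to compare two ways of adapting a language model. One trains a new generator on good responses. The other learns to choose among the responses of a fixed base model.

**Supervised Fine Tuning:** If the training responses are written by a target in the learner's class, supervised fine-tuning (SFT) has risk $\tilde O(d/n)$, where $d$ is the VC dimension of the class. The response length enters only through a logarithm.

**Inference Time Compute:** Best-of-N (BoN) fits a verifier to graded draws from the base model and uses it to select a response at test time (Cobbe et al., 2021). Somerstep et al. bound its risk through the VC dimension of the reward class, which can be of order $dT$. Their analysis uses one draw per training prompt, and they ask what further draws would achieve.

### 1.1 Main Question and Motivation

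Drawing a response requires only the base model, whereas grading it may require an expert. We therefore keep one grade per prompt and vary the number of draws. Ungraded draws can matter because a failing grade is ambiguous. The response may have been poor, or the prompt may have been hard. The other draws show which alternatives were available on that prompt.

> **Primary Question.** With $n$ graded responses, and $m$ ungraded responses beside each of them, what is the smallest risk that a procedure selecting among base model responses can guarantee?

## 2 PROBLEM SET UP AND RESULTS

Let $\Sigma=\{0,1\}$, and write $\circ$ for concatenation. A next token predictor $f$ maps finite bit strings to $\Sigma$. Running it for $T$ steps from a prompt $x$ produces the *reference* $f^{\mathrm{AR}}(x)\in\Sigma^T$. A reward $r_f(x,y)\in\{0,1\}$ is a known function of the response $y\in\Sigma^T$ and this reference. A class $\mathcal F$ of predictors induces the reward class $\mathcal R_{\mathcal F}=\{r_f:f\in\mathcal F\}$.

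Prompts follow a distribution $P_X$, and the target predictor is $f_*$. A response is *correct* if $r_{f_*}(x,y)=1$. The base policy $\pi_0$ has *coverage* $\alpha\in(0,1/2]$: on every prompt, it produces a correct response with probability at least $\alpha$.

**Example 2.1.** Let the *mark* $\mu(z)\in\{0,\dots,T\}$ be a function of the reference $z$.

* The *prefix reward* accepts $y$ if $y$ and $z$ agree in their first $\mu(z)$ tokens. Taking $\mu\equiv T$ gives the 0-1 reward of Somerstep et al.
* The *prefix reward with fallback* also accepts every response that begins with $01$.

In our lower bounds, $\mu(z)\in\{0,1,2,3\}$ is the number written in the last two tokens of $z$.

**Definition 2.2** (Hanneke, Wang and Xu, 2026). The *alignment dimension* $\mathrm{ALN}(\mathcal R_{\mathcal F})$ is the largest $k$ for which there are triples $(x_i,y_i^0,y_i^1)$, $i\le k$, with the following property. For every $s\in\{0,1\}^k$, some $f\in\mathcal F$ has $r_f(x_i,y_i^{s_i})=1$ and $r_f(x_i,y_i^{1-s_i})=0$ for all $i$.

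Both rewards in Example 2.1 have $\mathrm{ALN}(\mathcal R_{\mathcal F})\le\mathrm{VC}(\mathcal F)$ (Proposition 3.1). Throughout, $c$ and $C$ are positive absolute constants, and $L=\ln(en)$.

### 2.1 Generation-Verification

1. Draw $n$ independent prompts from $P_X$. On each, draw $m+1$ independent responses from $\pi_0$ and reveal the reward of the first.
2. Apply any learning rule to these data. The rule knows $\mathcal F$, the reward and $\alpha$.
3. On a fresh prompt, draw $N$ responses from $\pi_0$ and return one of them.

We call this a *selection procedure*. It has no other access to $\pi_0$. Its *risk* is the probability, given the training data, that the returned response is incorrect. The BoN method of Somerstep et al. is a selection procedure with $m=0$. Our lower bounds hold for every $N$, even if the learner knows $P_X$ and is told the distribution $\pi_0(\cdot\mid x)$ at the test prompt.

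### 2.2 Supervised Fine Tuning

A *demonstration* consists of a fresh prompt and a response from a policy $\pi_{\mathrm{SFT}}$ that is always correct. As in the second agnostic setting of Somerstep et al., this response need not equal $f_*^{\mathrm{AR}}(x)$. Demonstrations are used only in Section 4.

### 2.3 Summary of Findings

For $m\ge1$, define

$$
\Phi=\min\left\{1,\ \frac dn+\sqrt{\frac dn\,\min\left\{(1-\alpha)^m,\frac{dT}{n}\right\}}\right\},
$$

$$
\Psi=\min\left\{1,\ \frac d{\alpha n}+\sqrt{\frac{(1-\alpha)^m}{\min\{1,\alpha m\}^3}\cdot\frac d{\alpha n}}\right\}.
$$

The next two statements concern the best expected risk of a selection procedure. The worst case is taken over tasks with $f_*\in\mathcal F$, $\mathrm{VC}(\mathcal F)\le d$ and $\mathrm{ALN}(\mathcal R_{\mathcal F})\le d$. Powers of $L$ are ignored.

**Theorem 2.3** (Informal, fixed coverage). *For fixed $\alpha$, the optimal risk is of order $\min\{1,dT/n\}$ if $m=0$, and of order $\Phi$ if $m\ge1$.*

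Thus one ungraded draw replaces $T$ by $\sqrt T$. No constant number of draws improves the order further. The dependence on $T$ disappears by $m=\ln n/(-\ln(1-\alpha))$, which is the number of draws that Somerstep et al. prescribe at test time.

**Theorem 2.4** (Informal, long responses). *If $m\ge1$ and $T\ge100(1+n/d)$, the optimal risk is of order $\Psi$, uniformly in $\alpha$ and $m$. The upper bound holds for every $T$.*

The formal statements are Corollary 3.3 and Theorems 3.4 and 4.1.

> **Answer.** Let $\varepsilon$ be a small target risk, and put $m_*=\ln\varepsilon/\ln(1-\alpha)$. For long responses, the following numbers of grades are necessary and sufficient, up to logarithmic factors.
>
> | Ungraded draws per prompt | Graded responses |
> |---|---|
> | $m=0$ | $dT/(\alpha\varepsilon)$ |
> | $1\le m\le1/\alpha$ | $d/(m^3\alpha^4\varepsilon^2)$ |
> | $1/\alpha\le m\le m_*$ | $(1-\alpha)^m\,d/(\alpha\varepsilon^2)$ |
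> | $m\ge m_*$ | $d/(\alpha\varepsilon)$ |

### 2.4 Practical Implications of the Findings

These are worst-case results, and they suggest three things.

* Candidates that were never graded are worth storing. No training rule can always make up for discarding them.
* Extra draws can reduce the total amount of generation. For $1\le m\le1/\alpha$, doubling $m$ divides the long-response rate for the number of prompts by eight.
* A fitted verifier can be more useful as a baseline than as a selector. Our $\sqrt T$ rate uses it only to reduce variance.

### 2.5 Related Work

The autoregressive learning model is due to Joshi et al. (2025a). When the learner sees the target's own responses, Hanneke, Mehalel and Moran (2026) remove the dependence on $T$, and Z. Li (2026) obtains the optimal rate. Joshi et al. (2025b) learn finite reward classes from arbitrary correct demonstrations.

Hanneke, Wang and Xu (2026) show that the alignment dimension characterizes learnability when several responses per prompt are graded. Their method learns pairwise comparisons and runs a tournament.

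The closest work is that of X. Li et al. (2026). They pair each graded response with one ungraded draw, and prove that $\tilde O(d/(\alpha^4\varepsilon^2))$ grades suffice. They also prove an $\Omega(d/\varepsilon^2)$ lower bound that holds with unlimited ungraded draws. That construction uses prompts with no correct response, so it violates the coverage assumption made here. They raise learning without ungraded draws as an open direction.

Under coverage, we go beyond their results in three ways:

* Their upper bound, including the factor $\alpha^{-4}$, is the best length-free bound for $m=1$.
* More ungraded draws improve it to $\tilde O(d/(\alpha\varepsilon))$, and we determine the rate for every $m$.
* No length-free bound exists for $m=0$.

Several of our tools are borrowed. X. Li et al. already use compression followed by validation, win-count tournaments, and tied prompts that hide a signal. Compression for partial classes is due to Alon et al. (2021). Our loss estimate uses a control variate, as in doubly robust policy learning (Dudík et al., 2011). Our final thresholding step has the form of the regularized policy of Huang et al. (2025). Lemma C.1 is a soft covering argument in the sense of Wyner (1975).

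## 3 ANALYSIS OF BoN WITH UNGRADED DRAWS

We first relate the three dimensions involved.

**Proposition 3.1.** *Let $\mathrm{VC}(\mathcal F)\le d$. Every reward satisfies $\mathrm{ALN}(\mathcal R_{\mathcal F})\le\mathrm{VC}(\mathcal R_{\mathcal F})\le CdT$. The rewards in Example 2.1 satisfy $\mathrm{ALN}(\mathcal R_{\mathcal F})\le d$ for every mark function.*

### 3.1 Rate of Convergence

Fix $K$ with $2\le K\le m+1$. A *pool* is a prompt together with $K$ independent responses from $\pi_0$. Each training example gives a pool whose first entry is graded. Let $b_*$ indicate that a pool has no correct entry.

A *comparator* $h$ chooses a preferred response from each pair of distinct responses on each prompt. For each entry of a pool, count the entries that $h$ prefers to it. The *winner* is chosen uniformly from the entries with the smallest count. Let $W_h(j)$ be the probability that entry $j$ wins, and put

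$$
\mathcal E(h)=\Pr(\text{a fresh pool has a correct entry, but its winner is incorrect}).
$$

The procedure has four steps.

1. **Candidates.** From the first $\lceil n/2\rceil$ pools, build a finite set $\mathcal H$ of comparators by compression (Appendix B.2).
2. **Baseline.** From the same examples, choose a guess $b\in\{0,1\}$ for $b_*$. It must be a function of the pool that does not depend on the order of the entries.
3. **Training.** On the remaining pools, choose $\hat h\in\mathcal H$ to minimize the average of
$$Z_h=K\,W_h(1)\,(1-r_1-b),$$
where $r_1$ is the observed grade.
4. **Selection.** Given $N$ test responses, choose a uniformly random $K$-subset of them, and let $\omega_i$ be the probability that its winner under $\hat h$ is response $i$. Put $\beta=\min\{1,\alpha K\}^2/68$, and choose $\tau$ so that $\sum_i(\omega_i-\tau)_+=\beta/2$. Return response $i$ with probability $2(\omega_i-\tau)_+/\beta$.

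Step 3 estimates $\mathcal E(h)$ up to an additive term that does not depend on $h$. For a good comparator, the noise comes from pools on which the baseline is wrong. Step 4 converts a small $\mathcal E(\hat h)$ into a small risk, even if most pools of size $K$ have no correct entry.

The guarantee also covers targets outside $\mathcal F$.

**Theorem 3.2.** *Let $d\ge1$ and $\mathrm{ALN}(\mathcal R_{\mathcal F})\le d$. Suppose some $f\in\mathcal F$ has $\Pr_{P_X\times\pi_0}(r_f\ne r_{f_*})\le\kappa$. Let $\eta=\Pr(b\ne b_*)$ on a fresh pool, and let $N\ge\max\{K,4/\alpha\}$. With probability at least $1-\delta$, the risk is at most*

$$
\frac{136}{\min\{1,\alpha K\}^2}\left(3K\kappa+10\sqrt{\frac{K\eta\Lambda}{n}}+\frac{30K\Lambda}{n}\right)+e^{-\alpha N/8},
$$

*where $\Lambda\le Cd\ln^2(nK)+\ln(3/\delta)$.*

We use two baselines. The constant $b\equiv0$ has $\eta\le(1-\alpha)^K$. Alternatively, $b$ can indicate that a fitted verifier rejects the whole pool. Then $\eta$ is at most $K$ times the error of that verifier.

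**Corollary 3.3.** *Let $f_*\in\mathcal F$, $\mathrm{ALN}(\mathcal R_{\mathcal F})\le d$, $m\ge1$ and $N\ge8L/\alpha$.*

*(a) A selection procedure has expected risk at most $CL^3\Psi$.*

*(b) If also $\mathrm{VC}(\mathcal F)\le d$, a selection procedure has expected risk at most $CL^3\alpha^{-2}\Phi$.*

In the agnostic case, suppose $m\ge1/\alpha$, and take $K=\lceil1/\alpha\rceil$ and $b\equiv0$. Theorem 3.2 gives risk at most $C(\kappa/\alpha+\sqrt{\Lambda/(\alpha n)})+e^{-\alpha N/8}$. Compared with the agnostic bound of Somerstep et al., this replaces $\mathrm{VC}(\mathcal R_{\mathcal F})$ by the alignment dimension, up to logarithms, and removes the logarithmic factor multiplying $\kappa$.

### 3.2 Matching Lower Bounds

**Theorem 3.4.** *Consider the prefix reward with fallback. Let $d,n,m\ge1$, $T\ge15$ and $\alpha\le1/2$. For each bound below, there are a class $\mathcal F$ with $\mathrm{VC}(\mathcal F)\le d$ and a marginal $P_X$ such that every selection procedure, for some $f_*\in\mathcal F$ and some $\pi_0$ with coverage $\alpha$, has expected risk at least*

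*(a) $c\,\Phi/\sqrt L$;*

*(b) $c\,\Psi$, provided that $T\ge100(1+n/d)$.*

The power $m^3$ arises as follows. On a fraction $\sigma$ of the prompts, the learner must choose between two responses of base probability $\alpha$ each. Other prompts cancel the evidence in a single grade. Evidence survives only when the graded response is accompanied by the other rare response on its prompt, which has probability of order $\sigma m\alpha^2$.

Prompts on which the two responses tie produce the same observations with probability of order $1/m$. The information per example is therefore of order $(\sigma m\alpha^2)^2/(1/m)=\sigma^2m^3\alpha^4$.

## 4 BoN AND SFT WITHOUT UNGRADED DRAWS

For $m=0$ the cancellation is exact. The plain prefix reward then suffices, and the learner may return any string.

**Theorem 4.1.** *Consider the prefix reward. Let $d,n\ge1$, $n'\ge0$, $T\ge15$ and $\alpha\le1/2$. There are a class $\mathcal F$ with $\mathrm{VC}(\mathcal F)\le d$ and a marginal $P_X$ with the following property. Take any learner that receives $n$ graded examples with $m=0$, together with $n'$ demonstrations. For some $f_*\in\mathcal F$, some $\pi_0$ with coverage $\alpha$, and some always correct $\pi_{\mathrm{SFT}}$, its expected risk is at least*

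$$
c\min\left\{1,\frac{dT}{\alpha n+n'}\right\}.
$$

Somerstep et al. prove that their BoN method has risk $\tilde O(\mathrm{VC}(\mathcal R_{\mathcal F})/(\alpha n))$. By Proposition 3.1 and Theorem 4.1, no use of the same data improves on it for this reward, beyond logarithmic factors. On the same tasks, Corollary 3.3 gives risk $\tilde O(d/(\alpha n))$ from $O(L/\alpha)$ ungraded draws per prompt and no additional grades.

Theorem 4.1 also separates this version of BoN from every method that learns from demonstrations. The SFT lower bound of Somerstep et al. concerns next token risk minimization under a margin assumption on the demonstrator. We make no such assumption, so neither lower bound implies the other.

## 5 DISCUSSION AND LIMITATIONS

Ungraded draws allow BoN to pay for comparing responses without paying for predicting their grades. This does not help for every reward. For the end token reward, the alignment dimension can itself be of order $dT$. Our procedure is also not computationally efficient, and our hard instances use very long prompts. Three questions remain.

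1. For $m\ge1$, our bounds match up to logarithms when $\alpha$ is fixed or $T$ is large. What is the joint dependence when $\alpha$ is small and $T$ is moderate?
2. Theorem 3.4 applies only to selection, since its reward has an always correct response that the base model does not always offer. What is the rate for $m\ge1$ if the learner may return any string?
3. What changes if the learner chooses which of the $m+1$ responses to grade?

## A PRELIMINARIES

### A.1 Standard Bounds

**Bernstein's inequality** (Boucheron et al., 2013). Let $\bar Z$ be the average of $k$ independent copies of $Z$, where $|Z|\le B$ and $\mathbb EZ^2\le v$. With probability at least $1-2e^{-t}$,
$$|\bar Z-\mathbb EZ|\le\sqrt{2vt/k}+Bt/(3k).$$

**Realizable classification** (Blumer et al., 1989). Consider a class of VC dimension at most $V\ge1$ that contains the target. With probability at least $1-\delta$, every member consistent with $k$ independent examples has error at most $C(V\ln(ek)+\ln(1/\delta))/k$.

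**Testing.** A uniform bit $w$, estimated from an observation with law $P_w$, is guessed incorrectly with probability at least $(1-\mathrm{TV}(P_0,P_1))/2$. Write $\chi^2=\sum_o(P_0(o)-P_1(o))^2/P_1(o)$. Subadditivity, Pinsker's inequality and $\mathrm{KL}\le\chi^2$ give

$$
\mathrm{TV}(P_0^t,P_1^t)\le\min\left\{t\,\mathrm{TV}(P_0,P_1),\ \sqrt{t\chi^2/2}\right\}. \tag{1}
$$

### A.2 Compression for Comparisons

A partial class $\mathcal G$ consists of functions with values in $\{0,1,\star\}$. It shatters a set if it realizes every binary labeling of that set. We use the one-inclusion theorem of Haussler et al. (1994), as extended by Alon et al. (2021). If $\mathcal G$ has VC dimension at most $d$, there is a learning rule that returns total binary functions and has the following guarantee. For every $g\in\mathcal G$ and every finitely supported distribution on $\{g\ne\star\}$, its expected error after $t$ examples is at most $d/(t+1)$.

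A *statement* is a triple $(x,y,y')$, read as "$y$ is preferred to $y'$ on $x$". It is *true for $f$* if $r_f(x,y)=1$ and $r_f(x,y')=0$. The next lemma is the compression scheme of Alon et al. in this language.

**Lemma A.1.** *Let $\mathrm{ALN}(\mathcal R_{\mathcal F})\le d$ and $s=3d\lceil18\ln(2M)\rceil$. There is a map from sequences of $s$ statements to comparators with the following property. If $S$ is a nonempty set of at most $M$ statements, all true for one $f\in\mathcal F$, then some sequence in $S^s$ is mapped to a comparator that agrees with all of $S$.*

*Proof.* On a prompt and an unordered pair of distinct responses, let $f$ name the accepted response if exactly one is accepted, and $\star$ otherwise. This partial class has VC dimension $\mathrm{ALN}(\mathcal R_{\mathcal F})$.

Split a sequence into groups of $3d$ statements, apply the one-inclusion rule to each group, and take a majority vote. Use a fixed comparator for any group on which the rule is undefined.

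Under any distribution on $S$, some group in $S^{3d}$ has error at most $1/3$. By the minimax theorem, there is a distribution on groups that gets each statement of $S$ right with probability at least $2/3$. By Hoeffding's inequality, a majority of $\lceil18\ln(2M)\rceil$ independent groups fails on a given statement with probability at most $1/(2M)$. A union bound finishes the proof. ∎

## B UPPER BOUND PROOFS

*Proof of Proposition 3.1.* If triples $(x_i,y_i^0,y_i^1)$ are shattered as in Definition 2.2, then $\mathcal R_{\mathcal F}$ shatters the pairs $(x_i,y_i^1)$. This proves the first inequality.

Each value $r_f(x,y)$ depends on $f$ only through its values on fewer than $2^T$ strings. If $k\ge d$ pairs are shattered, Sauer's lemma gives $2^k\le(ek2^T/d)^d$. Hence $k\le CdT$.

Now suppose the prefix reward accepts $y$ and rejects $y'$. Let $q$ be their longest common prefix. The first disagreement between $y'$ and the reference occurs within the mark, where $y$ still agrees with the reference. Thus $q$ is a prefix of the reference, and $f(x\circ q)$ is the token following $q$ in $y$. Shattered triples therefore give equally many strings $x_i\circ q_i$ shattered by $\mathcal F$.

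With the fallback, a response beginning with $01$ is never rejected. It cannot occur in a shattered triple, so the same argument applies. ∎

### B.1 From Pools to Test Time

**Lemma B.1.** *For any comparator $h$ and any $N\ge\max\{K,4/\alpha\}$, Step 4 has risk at most $2\mathcal E(h)/\beta+e^{-\alpha N/8}$.*

*Proof.* Let $G$ be the number of correct test responses. A Chernoff bound gives $\Pr(G<\alpha N/2)\le e^{-\alpha N/8}$.

Given the test responses, let $X$ be the number of correct entries in a uniformly random $K$-subset. Let $\Delta$ be the probability that $X\ge1$ and the winner is incorrect. Each fixed subset is distributed as a fresh pool, so $\mathbb E\Delta=\mathcal E(h)$. It suffices to prove that the error probability is at most $2\Delta/\beta$ whenever $G\ge\alpha N/2$. Note that then $G\ge2$.

We first show that $\Pr(X\ge2)\ge\beta$. Put $g=KG/N$, and write $(X)_j$ for the falling factorial. The formula $\mathbb E(X)_j=(K)_j(G)_j/(N)_j$, valid for $j\le N$, gives

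$$
\mathbb E(X)_2\ge g^2/4,\qquad \mathbb E(X)_{j+1}\le g\,\mathbb E(X)_j.
$$

Also $(X)_2^2=(X)_4+4(X)_3+2(X)_2$. By Cauchy–Schwarz,

$$
\Pr(X\ge2)\ge\frac{(\mathbb E(X)_2)^2}{\mathbb E[(X)_2^2]}\ge\frac{g^2}{4(g^2+4g+2)}\ge\beta.
$$

The last step holds because the fraction increases with $g$, and $g\ge\min\{1,\alpha K\}/2$.

Put $\tau_0=\binom{N-G}{K-1}\big/\binom NK$. An incorrect response belongs to a subset with $X=0$ with probability at most $\tau_0$. Therefore

$$
\sum_{i\text{ incorrect}}(\omega_i-\tau_0)_+\le\Delta. \tag{2}
$$

On the other hand, $G\tau_0=\Pr(X=1)$, and so

$$
\sum_{i\text{ correct}}(\omega_i-\tau_0)=\Pr(X\ge1)-\Delta-\Pr(X=1)\ge\beta-\Delta. \tag{3}
$$

The function $t\mapsto\sum_i(\omega_i-t)_+$ is continuous, equals $1$ at $t=0$, and strictly decreases while positive. Hence $\tau$ is well defined. If $\Delta\le\beta/2$, then (3) gives $\tau\ge\tau_0$, and (2) bounds the error probability by $2\Delta/\beta$. If $\Delta>\beta/2$, that bound is trivial. ∎

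### B.2 Learning the Comparator

*Proof of Theorem 3.2.* Put $M=nK^2$, take $s$ from Lemma A.1, and let $\Lambda=s\ln M+\ln(3/\delta)$. We may assume $n\ge4\Lambda\ge4s$, since otherwise the claimed bound exceeds one.

**The candidates contain a good comparator.** A pool from the first half and an ordered pair of positions specify a statement. Let $\mathcal H$ be the set of comparators obtained by applying Lemma A.1 to all sequences of $s$ such specifications. There are at most $M^s$ sequences.

Fix the $f$ in the theorem. Say that $h$ *respects* a pool if it agrees with every statement about that pool that is true for $f$. By Lemma A.1, some $h^\circ\in\mathcal H$ respects every pool in the first half. If these pools contain no true statement, any member of $\mathcal H$ does.

Fix a sequence of specifications, and condition on the at most $s$ pools it uses. At least $n/4$ other pools remain in the first half. If its comparator fails to respect a fresh pool with probability above $4\Lambda/n$, it respects all the remaining pools with probability at most $e^{-\Lambda}$. By a union bound, except with probability $\delta/3$, the comparator $h^\circ$ respects a fresh pool with probability at least $1-4\Lambda/n$.

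Suppose $h^\circ$ respects a pool on which $r_f=r_{f_*}$, and the pool has $G\ge1$ correct entries. A correct entry loses to at most $G-1$ entries, while an incorrect entry loses to at least $G$. The winner is then correct. The two rewards differ somewhere in the pool with probability at most $K\kappa$, so

$$
\mathcal E(h^\circ)\le4\Lambda/n+K\kappa. \tag{4}
$$

**The grades identify a good candidate.** Condition on the first half. The entries of a pool are exchangeable, and $b$ does not depend on their order. Writing $r_{\rm win}$ for the reward of the winner, we get

$$
\mathbb EZ_h=\mathbb E[1-r_{\rm win}-b]=\mathcal E(h)+\mathbb E[b_*-b].
$$

Using $W_h(1)^2\le W_h(1)$ in the same way gives

$$
\mathbb EZ_h^2\le K\Pr(1-r_{\rm win}\ne b)\le K(\mathcal E(h)+\eta).
$$

Put $a=K\Lambda/\lfloor n/2\rfloor\le3K\Lambda/n$. Apply Bernstein's inequality and a union bound. Except with probability $2\delta/3$, every $h\in\mathcal H$ satisfies

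$$
|\bar Z_h-\mathbb EZ_h|\le\sqrt{2a(\mathcal E(h)+\eta)}+a\le\tfrac12\mathcal E(h)+\sqrt{2a\eta}+2a.
$$

Since $\bar Z_{\hat h}\le\bar Z_{h^\circ}$, this and (4) give

$$
\mathcal E(\hat h)\le3\mathcal E(h^\circ)+4\sqrt{2a\eta}+8a\le3K\kappa+10\sqrt{K\eta\Lambda/n}+30K\Lambda/n.
$$

Lemma B.1 completes the proof. ∎

*Proof of Corollary 3.3.* Take $\delta=1/n$. Both $\delta$ and $e^{-\alpha N/8}$ contribute at most $1/n$ to the expected risk.

(a) Put $u=d/(\alpha n)$. We may assume $u\le1$, so that $2\le1/\alpha\le n$. Take $b\equiv0$ and $K=\min\{m+1,\lceil L/\alpha\rceil\}$. Then $\Lambda\le CdL^2$ and $\alpha K\le2L$.

Suppose $\alpha K\le1$. Then $K=m+1$ and $(1-\alpha)^m\ge1/4$. The main term in Theorem 3.2 is at most $C(v+v^2)$, where

$$
v^2=\frac{\Lambda}{K^3\alpha^4n}\le\frac{CL^2u}{(\alpha m)^3}.
$$

Since risk never exceeds one, the expected risk is at most $CL\Psi$.

Suppose $\alpha K>1$. The main term is at most $CL^3(u+\sqrt{(1-\alpha)^Ku})$. If $K=m+1$, this proves the claim. Otherwise $(1-\alpha)^K\le1/n\le u$, which also proves it.

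(b) Since $\min\{1,\alpha m\}\ge\alpha$, part (a) gives the bound
$$CL^3\alpha^{-2}\left(d/n+\sqrt{(1-\alpha)^md/n}\right).$$

For a second procedure, take $K=2$. Choose $\hat r\in\mathcal R_{\mathcal F}$ consistent with the grades in the first half, and let $b$ indicate that $\hat r$ rejects both entries. Proposition 3.1 and the classification bound in Appendix A.1 give $\eta\le CdTL/n$, except with probability $1/n$. Theorem 3.2 then bounds the expected risk by $CL^2\alpha^{-2}d\sqrt T/n$. Use whichever procedure has the smaller bound. ∎

## C LOWER BOUND PROOFS

### C.1 The Construction

We use the following responses, each padded with zeros to length $T$:

$$
\mathsf a_s=1s0,\qquad \mathsf c_s=1s1\qquad(s\in\{0,1\}),\qquad \mathsf g=01,\qquad \mathsf j=00.
$$

Suppose the reference begins with $1w1$. The prefix reward accepts the following responses from this list.

| Mark | Accepted responses |
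|---|---|
| 1 | $\mathsf a_0,\mathsf a_1,\mathsf c_0,\mathsf c_1$ |
| 2 | $\mathsf a_w,\mathsf c_w$ |
| 3 | $\mathsf c_w$ |

The fallback adds $\mathsf g$ to each row. Write $[y,y']$ for the distribution with mass $\alpha$ on each of $y$ and $y'$, and mass $1-2\alpha$ on $\mathsf j$.

**Designs.** A *design* is a finite list of types with a probability vector $p$. Each type specifies a mark in $\{1,2,3\}$ and, for each sign $w\in\{0,1\}$, a base distribution. In every design, type 1 has mark 2 and base distribution $Q=[\mathsf a_0,\mathsf a_1]$. Its probability is denoted by $\sigma$.

**Prompts.** Let $\Theta=\{0,1\}^{T-5}$. An *active prompt* is a pair $(i,v)$, where $i\in[d]$ is its *block* and the *table* $v$ assigns a type to each $\theta\in\Theta$. There is also one *idle prompt*. Encode all of them as distinct strings of the same length.

Under $P_X$, the prompt is active with probability $\rho$. In that case $i$ is uniform, and the entries of $v$ are independent with law $p$.

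**The class.** A predictor has parameters $(w_i,\theta_i)\in\{0,1\}\times\Theta$ for $i\in[d]$. It gives the prompt $x=(i,v)$ the type $v(\theta_i)$ and the reference

$$
z(x)=1\circ w_i\circ1\circ\theta_i\circ(\text{the mark of }v(\theta_i),\text{ in two bits}).
$$

Set $f(x\circ q)=1$ if $x$ is active and $q\circ1$ is a prefix of $z(x)$. Set $f=0$ on all other strings. Then $f^{\mathrm{AR}}(x)=z(x)$ on active prompts, and the idle prompt has reference $0^T$.

Fix a string $x\circ q$ with $x$ in block $i$. The set of strings $w_i\circ\theta_i$ for which $f(x\circ q)=1$ is either empty or consists of all strings with a given prefix. Any two such sets are nested or disjoint, so two strings from one block cannot be shattered. Hence $\mathrm{VC}(\mathcal F)\le d$.

**The base policy.** On an active prompt in block $i$, let $\pi_0$ be the base distribution of its type for the sign $w_i$. On every other prompt, the base policy and the demonstrator return the reference. Each design below has coverage $\alpha$, as can be read from the table above.

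We draw all parameters independently and uniformly. A lower bound on the average risk then holds for some choice of parameters.

On a test prompt of type 1, the base distribution is $Q$ for both signs. Under the prefix reward, a correct output must begin with $1w_i$. The same holds for a selection procedure under the reward with fallback, since $Q(\mathsf g)=0$. In both cases the learner must guess $w_i$.

### C.2 Hiding the Types

Condition on the block of every prompt and on which prompts are idle. Suppose the test prompt is in block $i$. Examples outside this block are independent of $(w_i,\theta_i)$.

Suppose $t$ training examples lie in block $i$. Let $P_w^{(t)}$ be the joint law of their responses and grades when the sign is $w$ and their types are independent with law $p$. Let $H(p)$ be the entropy of $p$ in bits.

**Lemma C.1.** *If $T\ge16tH(p)+\log_2(1/\sigma)+13$ and $\mathrm{TV}(P_0^{(t)},P_1^{(t)})\le1/2$, the conditional error probability is at least $\sigma/8$.*

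*Proof.* Let $\mathbf v$ list the tables of the $t$ training prompts and the test prompt. Each $\theta$ determines a vector $\mathbf v(\theta)$ of $t+1$ types. These vectors are independent across $\theta$, with common law $\mathbf p=p^{t+1}$. Given $\mathbf v$, the true type vector equals $\mathbf k$ with probability

$$
\hat{\mathbf p}(\mathbf k)=\frac{|\{\theta:\mathbf v(\theta)=\mathbf k\}|}{|\Theta|}.
$$

Consider only vectors $\mathbf k$ whose test entry is type 1. Their total mass under $\mathbf p$ is $\sigma$. The responses and grades depend on $\theta_i$ only through $\mathbf k$. We can therefore define $\psi(\mathbf v,\mathbf k)\in[0,1]$ as the error probability when the learner sees tables $\mathbf v$ and observations generated from types $\mathbf k$ and a uniform sign. The true error probability is at least $\sum_{\mathbf k}\mathbb E[\hat{\mathbf p}(\mathbf k)\psi(\mathbf v,\mathbf k)]$.

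If the types were independent of the tables, the learner would face a test between $P_0^{(t)}$ and $P_1^{(t)}$. The testing bound gives

$$
\sum_{\mathbf k}\mathbf p(\mathbf k)\,\mathbb E\psi(\mathbf v,\mathbf k)\ge\sigma/4. \tag{5}
$$

Call $\mathbf k$ *typical* if $\mathbf p(\mathbf k)\ge\sigma2^{-16tH(p)}$. The negative log-probability of the training types has mean $tH(p)$. By Markov's inequality, the atypical vectors have total mass at most $\sigma/16$.

For a typical vector, the assumption on $T$ gives $|\Theta|\,\mathbf p(\mathbf k)\ge256$. Consequently,

$$
\mathbb E|\hat{\mathbf p}(\mathbf k)-\mathbf p(\mathbf k)|\le\sqrt{\mathbf p(\mathbf k)/|\Theta|}\le\mathbf p(\mathbf k)/16.
$$

Removing the atypical vectors from (5) loses at most $\sigma/16$. Replacing $\mathbf p$ by $\hat{\mathbf p}$ on the others loses at most $\sigma/16$ more. ∎

### C.3 No Ungraded Draws

*Proof of Theorem 4.1.* Use four equally likely types, and write $\bar w=1-w$.

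| Type | Mark | Base distribution | Demonstration |
|---|---|---|---|
| 1 | 2 | $[\mathsf a_0,\mathsf a_1]$ | $\mathsf c_w$ |
| 2 | 3 | $[\mathsf a_w,\mathsf c_w]$ | $\mathsf c_w$ |
| 3 | 1 | $[\mathsf a_{\bar w},\mathsf c_{\bar w}]$ | $\mathsf c_{\bar w}$ |
| 4 | 1 | $[\mathsf c_0,\mathsf c_1]$ | $\mathsf c_{\bar w}$ |

All the demonstrations are correct. On an active prompt, the graded response is $\mathsf j$ with probability $1-2\alpha$, independently of the table and the parameters. Its grade is then zero. Condition on which examples have this form and delete them, since they carry no information. Lemma C.1 applies to the remaining examples, with base distributions conditioned on not returning $\mathsf j$.

Under a random type, a remaining graded example is uniform on the list

$$
(\mathsf a_w,1),\ (\mathsf a_{\bar w},0),\ (\mathsf a_w,0),\ (\mathsf c_w,1),\ (\mathsf a_{\bar w},1),\ (\mathsf c_{\bar w},1),\ (\mathsf c_0,1),\ (\mathsf c_1,1).
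$$

A demonstration is uniform on $\{\mathsf c_0,\mathsf c_1\}$. Neither law depends on $w$, so $P_0^{(t)}=P_1^{(t)}$.

Here $H(p)=2$ and $\sigma=1/4$, so Lemma C.1 requires $T\ge32t+15$. Equivalently, $t<k$, where $k=1+\lfloor(T-15)/32\rfloor\ge T/47$. Take

$$
\rho=\min\left\{1,\frac{kd}{2(2\alpha n+n')}\right\}.
$$

The number of remaining examples in the test block has mean $\rho(2\alpha n+n')/d\le k/2$. Thus $t<k$ with probability at least $1/2$. The expected risk is at least $\rho\cdot\frac12\cdot\frac1{32}$, which proves the theorem. ∎

### C.4 Any Number of Ungraded Draws

*Proof of Theorem 3.4.* Put $u=d/(\alpha n)$. Let $P_w$ be the law of one observation $(y,r,\mathbf y')$ under a random type, where $\mathbf y'$ lists the $m$ ungraded draws.

With probability at least $1/2$, the test block has at most $\bar t=2\rho n/d$ training examples. By (1) and Lemma C.1, the expected risk is at least $\rho\sigma/16$ whenever

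$$
\min\{\mathrm{TV}(P_0,P_1),\chi^2\}\le\frac1{2\bar t}
\qquad\text{and}\qquad
T\ge16\bar tH(p)+\log_2(1/\sigma)+13. \tag{6}
$$

We use three designs. In each, the joint law of $(y,\mathbf y')$ does not depend on $w$, and the grades of $\mathsf g$ and $\mathsf j$ are fixed. Hence $P_0$ and $P_1$ differ only where $y\in\{\mathsf a_0,\mathsf a_1\}$.

**Design I.** Use type 1 alone. Then $\sigma=1$, $H(p)=0$ and $\mathrm{TV}(P_0,P_1)=2\alpha$. Taking $\rho=\min\{1,u/8\}$ satisfies (6), and gives expected risk at least

$$
c\min\{1,u\}. \tag{7}
$$

This proves both parts if $u\ge1$. From now on assume $u<1$, and take $\rho=1$.

**Design II.** Let $\sigma\le1/4$ and $0<\nu\le(1-\alpha)^m/4$.

| Probability | Mark | Base distribution |
|---|---|---|
| $\sigma$ | 2 | $Q$ |
| $\nu$ | 1 | $Q$ |
| $1-\sigma-\nu$ | 3 | $\alpha\delta_{\mathsf g}+(1-\alpha)Q$ |

At an observation $(\mathsf a_s,r,\mathbf y')$, the two laws differ by $\sigma\alpha Q^m(\mathbf y')$ in absolute value. Both are at least $\nu\alpha Q^m(\mathbf y')$ there. For $r=1$ this follows from the second row. For $r=0$ it follows from the third, because $\frac12(1-\alpha)^{m+1}\ge\nu$. Summing over $\mathbf y'$ and the four pairs $(s,r)$ gives

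$$
\chi^2\le4\sigma^2\alpha/\nu.
$$

The first condition of (6) therefore holds if $\sigma\le\sqrt{\nu u}/4$.

**Design III.** Suppose $\alpha m\le1/6$ and $\sigma\le1/6$. Put $\gamma=1/(6m)\ge\alpha$ and $Q_s=[\mathsf a_s,\mathsf g]$. Let $R$ give mass $\gamma$ to each of $\mathsf a_0,\mathsf a_1,\mathsf g$, and the remaining mass to $\mathsf j$.

| Probability | Mark | Base distribution |
|---|---|---|
| $\sigma$ | 2 | $Q$ |
| $\sigma$ | 3 | $Q_w$ |
| $\sigma$ | 1 | $Q_{1-w}$ |
| $1/4$ | 1 | $R$ |
| $1/4$ | 3 | $R$ |
| $1/2-3\sigma$ | 1 | $\delta_{\mathsf g}$ |

Consider the graded response $\mathsf a_s$. If $w=s$, the first three rows contribute $\sigma\alpha Q^m(\mathbf y')$ to grade 1 and $\sigma\alpha Q_s^m(\mathbf y')$ to grade 0. If $w\ne s$, these contributions are exchanged. For either sign, the next two rows contribute $\gamma R^m(\mathbf y')/4$ to each grade. Thus

$$
\chi^2\le\frac{8\sigma^2\alpha^2}{\gamma}\sum_{s\in\{0,1\}}\sum_{\mathbf y'}\frac{(Q^m(\mathbf y')-Q_s^m(\mathbf y'))^2}{R^m(\mathbf y')}.
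$$

Expanding the square shows that the inner sum equals $2(A^m-B^m)$, where

$$
A=\sum_y\frac{Q(y)^2}{R(y)}=\sum_y\frac{Q_s(y)^2}{R(y)}=\frac{2\alpha^2}{\gamma}+\frac{(1-2\alpha)^2}{1-3\gamma},
\qquad
B=\sum_y\frac{Q(y)Q_s(y)}{R(y)}=A-\frac{\alpha^2}{\gamma}.
$$

Since $\alpha\le\gamma\le1/6$, we have $A\le1+8\gamma$, and so $A^{m-1}\le e^{4/3}<4$. Hence $A^m-B^m\le4m\alpha^2/\gamma$, and

$$
\chi^2\le128\,\sigma^2\alpha^4m/\gamma^2=4608\,\sigma^2\alpha^4m^3.
$$

The first condition of (6) therefore holds if $\sigma\le\frac1{136}\sqrt{u/(\alpha m)^3}$.

**Proof of (a).** Put

$$
\nu=\min\left\{\frac{(1-\alpha)^m}{4},\frac{dT}{250nL}\right\}.
$$

In view of (7), it suffices to prove a lower bound $c\sqrt{\nu d/n}$. If $\nu\le d/n$, this already follows from (7).

Otherwise $T\ge250L$. Use Design II with $\sigma=\frac14\sqrt{\nu d/n}$, which satisfies the first condition of (6). Since $1/(4n)\le\sigma\le\nu$,

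$$
H(p)\le\sigma\log_2(e/\sigma)+\nu\log_2(e/\nu)\le2\nu\log_2(4en)\le7\nu L.
$$

The second condition of (6) now follows from

$$
16\bar tH(p)+\log_2(1/\sigma)+13\le224\,\nu nL/d+17L\le T.
$$

The expected risk is at least $\sigma/16$, as required.

**Proof of (b).** Every design has $H(p)<3$. Because $T\ge100(1+n/d)$, the second condition of (6) holds whenever $\log_2(1/\sigma)\le8+n/d$. In particular, it holds if $\sigma\ge d/(136n)$.

Suppose $\alpha m\le1/6$. Use Design III with

$$
\sigma=\min\left\{\frac16,\ \frac1{136}\sqrt{\frac{u}{(\alpha m)^3}}\right\}.
$$

We have $\sqrt{u/(\alpha m)^3}\ge u\ge d/n$. Hence (6) holds, and $\sigma\ge c\Psi$.

Suppose instead that $\alpha m>1/6$. Then $\Psi\le u+15\sqrt{(1-\alpha)^mu}$. If $(1-\alpha)^m\le u$, the bound (7) suffices. Otherwise use Design II with $\nu=(1-\alpha)^m/4$ and $\sigma=\sqrt{\nu u}/4\ge u/8$. Again (6) holds, and $\sigma\ge c\Psi$. ∎
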